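\documentclass[amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{How much must a Carnevale-Hines scheme know in order not to miss a spike?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The event-based scheme of Carnevale and Hines advances an integrate-and-fire neuron by spike time estimates that are never too late. Its Newton step uses one derivative of the membrane potential and is valid when excitation decays faster than inhibition. We ask how much an estimate has to know otherwise. For the current-based model with exponential excitation and double exponential inhibition, let $b$ count how often, in the list of decay times, an excitatory type is followed by a faster inhibitory one. With fewer than $2b+1$ derivatives no positive step is safe for all weights. This number suffices if excitatory and inhibitory decay times are distinct and no inhibitory rise time exceeds an inhibitory decay time. We then consider memoryless estimates that read the potential and arbitrary fixed linear combinations of the synaptic variables, given a known and sufficiently large bound on these variables. Suppose that the combinations determine exactly the first $s<\infty$ Taylor coefficients of the current at threshold. We prove that the optimal worst-case number of self-events in a fixed time window, at tolerance $\epsilon$, is of order $\epsilon^{-(1/(s+1)-1/d)}$, $\log(1/\epsilon)$ or $\log\log(1/\epsilon)$, according as $s+1$ is less than, equal to or greater than an even integer $d$ computed from the synapses by linear programming. This classification holds for stable linear synaptic kinetics with smooth voltage dependence, including reversal potentials and the magnesium block.
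\end{abstract}
\maketitle

\section{Introduction}

An integrate-and-fire neuron emits a spike at the first moment its membrane potential reaches threshold. A simulator can often evaluate the potential at any time it likes, but that does not tell it when this moment comes. The potential may rise above threshold and fall back between two evaluations, and the spike is then lost.

Carnevale and Hines \cite{HC,Book} avoid this by evaluating the neuron at the time where the tangent to the potential reaches threshold. As long as this estimate is never too late, repeating it cannot skip a spike. Van Elburg and van Ooyen \cite{EO} proved that, for exponential excitatory and double exponential inhibitory currents, it is enough that every excitatory current decays faster than every inhibitory one. Other methods do without this constraint. They use upper envelopes of the potential \cite{Makino,DHaene,DS}, polynomial root finding \cite{Brette}, interval bounds on the conductances \cite{Cessac}, or tests in state space \cite{Krishnan}. Guaranteed spike detection has also become a part of gradient-based training \cite{Morrill}. These works construct particular methods. To our knowledge none of them asks what information a safe estimate needs, or proves a lower bound for a class of estimates.

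The question matters because the remaining constraint is violated in cortex. NMDA currents are excitatory and outlast GABA$_A$ currents, which in turn outlast AMPA currents. The discussion in \cite{EO} identifies the danger as unmasking: a decaying inhibitory current uncovers a current that was hidden from the estimate. It suggests that a quadratic estimate could handle this, and it leaves efficiency and the magnesium block untreated.

We show that the depth to which currents can mask each other is measured by one integer, the masking index. It determines the optimal worst-case cost of memoryless estimates for any choice of linear information about the synapses (Theorem~\ref{th:cost}). In the current-based model we also find exactly how many derivatives an estimate needs if no bound on the weights is known (Theorem~\ref{th:free}). For the synapses of \cite{EO}, under a mild condition on the time constants, both numbers equal $2b+1$, where $b$ counts the alternations of excitatory and inhibitory decay times (Theorem~\ref{th:index}). The constraint of \cite{EO} is the case $b=0$. Once it fails, every safe memoryless estimate that reads at most two linear combinations of the synaptic variables has a worst-case cost that grows as a power of $1/\epsilon$, where $\epsilon$ is the tolerance of the threshold test.

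We proceed in four stages. We first describe the model and the class of estimates. We then give a physical argument and state the main theorem. Next we prove it, starting from a lemma on how flatly the potential can touch threshold. Finally we treat unbounded weights and compute the index. Some of the tools have relatives elsewhere. Classifying one-point iterations by the derivatives they use goes back to Traub \cite{Traub}. The competition between the order of a bound and the flatness of a minimum is known in global optimization as the cluster problem \cite{DK}. Linear differential inequalities serve as safety certificates in control theory \cite{NS}.

\section{Model and integration scheme}

\subsection{Synaptic cascades and the current at threshold}

We collect the magnitudes of all synaptic variables in a vector $x\ge0$ in $\mathbb R^n$. Inequalities between vectors or matrices are meant entrywise. Between input events,
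\begin{equation}
x'=Ax,\qquad m'=-f(m)+g(m)x, \label{eq:model}
\end{equation}
and the threshold is $m=1$. The matrix $A$ has non-negative off-diagonal entries, and its eigenvalues have negative real parts. The function $f$ and the row vector $g$ are smooth on $\mathbb R$ with bounded first derivatives. We put $k=f(1)$ and $c=g(1)$, and assume that $k>0$ and that $c$ has a positive entry. In the analysis, solutions are continued past threshold without reset.

The \emph{current-based} model has $f(m)=km$ and $g(m)=c$. Reversal potentials make $g$ affine in $m$, and the magnesium block multiplies an entry of $g$ by a sigmoid. A single exponential synapse is one variable with $x_1'=-\kappa x_1$. A double exponential synapse with decay rate $\kappa$ and rise rate $\ell>\kappa$ is a pair
\begin{equation}
x_1'=-\kappa x_1+a x_2,\qquad x_2'=-\ell x_2,\qquad a>0, \label{eq:double}
\end{equation}
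of which only $x_1$ carries current. A synapse is excitatory or inhibitory according as its entry in $c$ is positive or negative.

Fix $\mu>0$ with $A+\mu\ge0$. We shall use that
\begin{equation}
e^{At}\ge e^{-\mu t}\,\mathrm{Id}\quad(t\ge0),\qquad
(\lambda-A)^{-1}=\int_0^\infty e^{-\lambda t}e^{At}dt\ge0\quad(\lambda\ge0). \label{eq:positive}
\end{equation}
Let $u=1-m$ be the distance to threshold, and let $J=cx-k$ be the net current that would flow at threshold. Then
\begin{equation}
u'=-J-\gamma u,\qquad \gamma=\frac{f(1)-f(m)+(g(m)-c)x}{1-m}. \label{eq:u}
\end{equation}
The function $\gamma$ is smooth, and it is bounded when $x$ is bounded. Writing $\Gamma(t)$ for its integral along the trajectory from $0$ to $t$, we obtain
\begin{equation}
u(t)e^{\Gamma(t)}=u(0)-\int_0^tJ(\tau)e^{\Gamma(\tau)}d\tau. \label{eq:int}
\end{equation}

\subsection{Safe estimates and their cost}

Let $T(m,x)\in(0,\infty]$ be the time to the first threshold passage from a state with $m<1$. Touching the threshold counts as a passage. Let $V$ be a constant matrix with $n$ columns, whose rows we call readouts. A \emph{rule} is any function $h(m,Vx)$ with values in $(0,\infty]$. It is \emph{safe} on a set of synaptic states if
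\[
h(m,Vx)\le T(m,x)
\]
for all $m<1$ and all $x$ in that set. A rule that is safe on the whole orthant $x\ge0$ is \emph{safe for all weights}.

The \emph{order} $s$ of $V$ is the least $p\ge0$ such that $cA^p$ is not a linear combination of the rows of $V$, with $s=\infty$ if there is none. The readouts thus determine $J,J',\dots,J^{(s-1)}$, but not $J^{(s)}$. In the current-based model, reading $m,m',\dots,m^{(q)}$ is the same as reading $m$ and $cx,cAx,\dots,cA^{q-1}x$. The Newton step is the case $q=1$.

As in the Carnevale-Hines scheme, the neuron sends itself events at the times
\[
t_0=0,\qquad t_{j+1}=t_j+h_j,\qquad h_j=h(m(t_j),Vx(t_j)).
\]
Its state is evaluated exactly at each of them. The \emph{cost} $N$ is the first $j$ for which $u(t_j)<\epsilon$, so that a spike is declared, or $t_j\ge H$. Here $H>0$ is a fixed window free of input events.

To speak of a worst case we need a compact set of states. The row vector $w=-(1,\dots,1)A^{-1}$ is strictly positive and satisfies $wA\le0$. Hence $X_W=\{x\ge0:wx\le W\}$ is compact and forward invariant. For $W\ge1$ put $K_W=[-W,1-1/W]\times X_W$, and define
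\begin{equation}
N^*(\epsilon)=\inf_{h\ \text{safe on}\ X_W}\ \sup_{(m(0),x(0))\in K_W}N .
\end{equation}
The rules in this infimum may depend on the model and on $W$, $H$ and $\epsilon$.

\section{The cost of a safe estimate is set by the masking index}

Throughout this section $C$ and $\beta$ denote positive constants that may change from line to line. They do not depend on $\epsilon$, on the step, or on the initial state in $K_W$.

\subsection{What can an estimate fail to see? A physical analysis}

Suppose that the readouts have order $s$. Some change of the synaptic state is then invisible to the rule, although it adds a current of size $t^s$ and raises the potential by an amount of size $t^{s+1}$. A safe rule must allow for this change, so at distance $u$ from threshold it cannot step much further than $u^{1/(s+1)}$.

How much this hurts depends on how long the potential can linger near threshold. If it touches threshold like $1-\rho^d$, where $\rho$ is the time remaining, the steps have length about $\rho^{d/(s+1)}$. For $s+1<d$ they cover a vanishing fraction of the remaining time. For $s+1=d$ they cover a fixed fraction, and for $s+1>d$ nearly all of it. Lingering requires the synaptic currents and the leak to cancel to high order. We therefore need to know how far such a cancellation can go.

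Call a polynomial $Q$ \emph{admissible} if $cQ(A)\le0$. With $D=d/dt$, this means that $Q(D)$ turns every possible synaptic current $cx(t)$ into a non-positive function. The \emph{masking index} is
\begin{equation}
r=\min\{\deg Q:\ Q\ \text{monic and admissible},\ Q(0)\ge0\},
\qquad\text{and we put}\quad d=2\lceil r/2\rceil .
\end{equation}
The constant $1$ is not admissible, while the characteristic polynomial of $A$ qualifies. Hence $1\le r\le n$. For each degree the conditions on $Q$ form a linear program. If $Q$ is admissible then so is $(\xi+\mu)Q(\xi)$, so the degree can always be raised.

\begin{theorem}\label{th:cost}
Consider the model (\ref{eq:model}), readouts of order $s<\infty$, and a window $H>0$. For every sufficiently large $W$, as $\epsilon\to0$,
\begin{equation}
N^*(\epsilon)\asymp
\begin{cases}
\epsilon^{-\left(\frac1{s+1}-\frac1d\right)}, & s+1<d,\\
\log(1/\epsilon), & s+1=d,\\
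\log\log(1/\epsilon), & s+1>d.
\end{cases} \label{eq:cost}
\end{equation}
The implied constants depend on the model and on $V$, $W$ and $H$. The lower bound holds on a single trajectory for all safe rules. The upper bound holds for every $W\ge1$, and is attained by taking the first positive root of an explicit polynomial of degree $s+1$, capped at $1$.
\end{theorem}

The argument above is only a guide. The next three subsections give the proof, in which we write $\nu=d/(s+1)$.

\subsection{Masking lemma}

\begin{lemma}\label{lem:min}
Every non-zero admissible polynomial $R$ of degree less than $r$ has $R(0)<0$. In particular, $c,cA,\dots,cA^{r-1}$ are linearly independent.
\end{lemma}

\begin{proof}
Suppose that $R(0)\ge0$. By the definition of $r$, the leading coefficient of $R$ is negative. So $R$ has a root in $[0,\infty)$. Let $\lambda$ be the largest one, and write $R(\xi)=(\lambda-\xi)R_1(\xi)$. Then $R_1$ has a positive leading coefficient, and by (\ref{eq:positive})
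\[
cR_1(A)=cR(A)(\lambda-A)^{-1}\le0 .
\]
If $\lambda>0$, then $R_1(0)=R(0)/\lambda\ge0$. If $\lambda=0$, then $R_1>0$ on $(0,\infty)$, and again $R_1(0)\ge0$. After normalization, $R_1$ contradicts the definition of $r$.

A linear dependence would give a non-zero $R$ of degree less than $r$ with $cR(A)=0$. Both $R$ and $-R$ would then be admissible, and they cannot both be negative at $0$.
\end{proof}

\begin{lemma}[Masking lemma]\label{lem:mask}
\
\begin{enumerate}
\item[(a)] Suppose that $x(t)\ge0$ on an interval of positive length ending at $t_1$, and that $J^{(p)}(t_1)=0$ for all $p<r$. Then $J^{(r)}(t_1)<0$.
\item[(b)] Suppose that $x(0)\ge0$, $t_1>0$, $u\ge0$ on $[0,t_1]$ and $u(t_1)=0$. Then $u^{(p)}(t_1)\ne0$ for some $p$ with $1\le p\le d$.
\item[(c)] There is a strictly positive state $x^*$ at which $J^{(p)}=0$ for $p<d-1$ and $J^{(d-1)}<0$. On the trajectory through $(m,x)=(1,x^*)$, the function $u$ has a zero of order exactly $d$ and is positive nearby.
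\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Q$ realize the index. Then
\[
Q(D)J=cQ(A)x-kQ(0),
\]
where both terms on the right are non-positive. At $t_1$ the left side equals $J^{(r)}(t_1)$. If this vanishes, then $Q(0)=0$ and $cQ(A)x(t_1)=0$. By (\ref{eq:positive}) we have $x(t_1)\ge e^{-\mu(t_1-t)}x(t)$ on the given interval, so $cQ(A)x(t)=0$ there. Thus $Q(D)J=0$ with zero data at $t_1$, and $J$ vanishes on the interval. This is impossible, because $J$ is analytic and tends to $-k$.

(b) Suppose that $u,u',\dots,u^{(r)}$ all vanish at $t_1$. Differentiating (\ref{eq:u}) shows that $J,\dots,J^{(r-1)}$ vanish at $t_1$ and that $u^{(r+1)}(t_1)=-J^{(r)}(t_1)$. This is positive by (a). Since $u\ge0$ to the left of $t_1$, the number $r+1$ is even and hence equals $d$. In the remaining case some derivative of order at most $r\le d$ is non-zero.

(c) By Lemma~\ref{lem:min}, the map $x\mapsto(cx,cAx,\dots,cA^{r-1}x)$ is onto $\mathbb R^r$. The image of the open orthant is therefore an open convex cone. If this cone missed $(k,0,\dots,0)$, a separating hyperplane would give a non-zero polynomial $R$ of degree less than $r$ with
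\[
cR(A)x\le0\le kR(0)\qquad\text{for all strictly positive }x .
\]
This contradicts Lemma~\ref{lem:min}. So at some strictly positive state $J,\dots,J^{(r-1)}$ vanish, and $J^{(r)}<0$ there by (a).

If $r$ is odd, this state is $x^*$. If $r$ is even, we use surjectivity to perturb it so that $J^{(r-1)}<0$ while the lower derivatives stay zero. The statement about $u$ follows from (\ref{eq:int}), because $d$ is even.
\end{proof}

Part (b) limits the time that any trajectory spends near threshold before it fires.

\begin{corollary}\label{cor:sub}
For every initial state in $K_W$ and every interval $I\subset[0,\min(H,T)]$,
\[
|I|\le C\,\big(\sup_Iu\big)^{1/d}.
\]
\end{corollary}

\begin{proof}
Otherwise there are trajectories $u_i$ and intervals $I_i$ with $\sup_{I_i}u_i=o(|I_i|^d)$. Pass to a subsequence along which the initial states converge and the endpoints of $I_i$ converge to $t_-\le t_+$. The $u_i$ then converge, with all derivatives and uniformly on bounded intervals, to a trajectory $u$. It is non-negative on $[0,t_+]$ and zero on $[t_-,t_+]$. Also $t_+>0$, since $u(0)\ge1/W$.

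By Lemma~\ref{lem:mask}(b), $u^{(p)}(t_+)\ne0$ for some $1\le p\le d$. It follows that $t_-=t_+$ and that $|u_i^{(p)}|\ge\beta$ on $I_i$ for large $i$. The $p$th finite difference of $u_i$ across $I_i$ now gives $2^p\sup_{I_i}u_i\ge\beta(|I_i|/p)^p$. Since $p\le d$ and $|I_i|\to0$, this is a contradiction.
\end{proof}

\subsection{Hidden currents slow down every safe rule}

We prove the lower bounds in Theorem~\ref{th:cost}. Since the readouts have order $s$, there is a vector $z$ with $Vz=0$ and $cA^sz>0$. It also satisfies $cA^pz=0$ for $p<s$, so
\begin{equation}
ce^{A\tau}z\ge\beta\tau^s\qquad\text{for small }\tau>0. \label{eq:hidden}
\end{equation}
In each case below we take a trajectory that reaches threshold at a strictly positive synaptic state, and we start it a short time $\rho_0<H$ before it does so. We scale $z$ and choose $\rho_0$ so that $x(t)\pm z\ge0$ along this stretch. Then we take $W$ so large that these states lie in $X_W$ and the initial state lies in $K_W$. Let $\rho_j$ be the time remaining at the $j$th self-event. Safety gives $h_j\le\rho_j$.

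\emph{The case $\nu\ge1$.} Use the trajectory of Lemma~\ref{lem:mask}(c). With time $\rho$ remaining, it has $u\asymp\rho^d$ and $|J|\le C\rho^{d-1}$. Measure time from $t_j$, and mark with a tilde the trajectory that starts from $(m(t_j),x(t_j)+z)$. The rule cannot distinguish the two states, so $\tilde u(h_j)\ge0$. Subtracting the two instances of (\ref{eq:int}) gives
\[
0\le\tilde u(h_j)e^{\tilde\Gamma(h_j)}
=u(h_j)e^{\Gamma(h_j)}-\int_0^{h_j}(\tilde J-J)e^{\tilde\Gamma}d\tau
-\int_0^{h_j}J\big(e^{\tilde\Gamma}-e^{\Gamma}\big)d\tau .
\]
We bound the first integral from below by (\ref{eq:hidden}), and use $|e^{\tilde\Gamma}-e^\Gamma|\le C\tau$ in the second. This yields
\begin{equation}
h_j^{s+1}\le C(\rho_j-h_j)^d+C\rho_j^{d+1}. \label{eq:steplimit}
\end{equation}
The constant stays valid if we decrease $\rho_0$. A spike cannot be declared until $\rho_j\le C\epsilon^{1/d}$.

If $\nu>1$, then (\ref{eq:steplimit}) gives $h_j\le C\rho_j^\nu$, which is at most $\rho_j/2$ for small $\rho_0$. So $\rho_j^{1-\nu}$ increases by at most a constant in each step. Therefore
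\[
N\ge\beta\epsilon^{(1-\nu)/d}=\beta\epsilon^{-(1/(s+1)-1/d)}
\]
for small $\epsilon$.

If $\nu=1$, put $y=h_j/\rho_j$. Then (\ref{eq:steplimit}) gives $y^d\le C(1-y)^d+C\rho_0$. For small $\rho_0$ this keeps $y$ away from $1$. Hence $\rho_{j+1}\ge\beta\rho_j$ and $N\ge\beta\log(1/\epsilon)$.

\emph{The case $\nu<1$.} Here an ordinary crossing suffices, but we must make sure that the voltage dependence of $g$ does not cancel the hidden current. Put $\phi(u,\tau)=g(1-u)e^{A\tau}z$. Since $\partial_\tau^s\phi(0,0)\ne0$, the Taylor series of $\phi$ has a lowest non-zero homogeneous part
\[
\sum_{i=0}^pa_iu^i\tau^{p-i},\qquad p\le s .
\]
Choose $\sigma>0$ such that $\alpha=\sum_ia_i\,i!\,(p-i)!\,\sigma^i$ is non-zero. Because $c$ has a positive entry, there is a strictly positive state with $J=\sigma$. We use the trajectory that reaches threshold at this state.

With time $\rho$ remaining, $u(\tau)=\sigma(\rho-\tau)+O(\rho^2)$ for $0\le\tau\le\rho$. Add $\eta z$ to the present synaptic state, where $|\eta|\le1$, and call the resulting potential $m_\eta$. The variational equation gives
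\[
\Delta:=\partial_\eta m_\eta(\rho)\big|_{\eta=0}
=\int_0^\rho\phi(u(\tau),\tau)\,(1+O(\rho))\,d\tau
=\frac{\alpha\rho^{p+1}}{(p+1)!}+O(\rho^{p+2}).
\]
Let $M\ge1$ bound $|\partial_\eta^2m_\eta|$ and $|m_\eta'|$ on these trajectories. For small $\rho_0$ we may take $\eta=\Delta/M$, and then $m_\eta(\rho)\ge1+\Delta^2/(2M)$. This trajectory has therefore reached threshold by the time $\rho-\Delta^2/(2M^2)$. Since the rule cannot see $\eta$, safety requires
\[
\rho_{j+1}\ge\beta\rho_j^{2p+2}.
\]
A spike is declared only when $\rho_j\le C\epsilon$, so $N\ge\beta\log\log(1/\epsilon)$.

\subsection{A polynomial estimate attains the lower bound}

We first count the steps of any rule whose estimates are accurate enough.

\begin{lemma}\label{lem:count}
Suppose that a rule is safe on $X_W$, and that on trajectories from $K_W$ every step shorter than some fixed $h_*>0$ and starting in $[0,H]$ satisfies
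\begin{equation}
u(t_{j+1})\le Ch_j^{s+1}+Ch_j\int_{t_j}^{t_{j+1}}|J|\,dt. \label{eq:accurate}
\end{equation}
Then its cost on $K_W$ is at most a constant times the right side of (\ref{eq:cost}).
\end{lemma}

\begin{proof}
It suffices to count steps with $j+1<N$. They end before $\min(H,T)$ at a point where $u\ge\epsilon$. At most $H/h_*$ of them have length $h_*$ or more. We discard these, and we may decrease $h_*$ as we please.

The function $J$ is a non-zero solution of a fixed linear differential equation of order $n+1$ with constant coefficients. By de la Vall\'ee Poussin's theorem \cite{Coppel}, there is a $\delta>0$, depending only on the equation, such that no non-zero solution has more than $n$ zeros in an interval of length $\delta$. The zeros of $J$ thus cut $[0,\min(H,T)]$ into a bounded number of pieces. We discard the steps that straddle a cut, and count within one piece.

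On this piece $v=ue^\Gamma$ is monotone by (\ref{eq:int}), and $v\asymp u$. Writing $v_j=v(t_j)$, we have $\int_{t_j}^{t_{j+1}}|J|\le C|v_{j+1}-v_j|$. By (\ref{eq:accurate}), each step satisfies at least one of
\[
\text{(i)}\quad v_{j+1}\le Ch_j^{s+1},\qquad\qquad
\text{(ii)}\quad v_{j+1}\le Ch_j|v_{j+1}-v_j| .
\]

Choose $h_*\le1/2$ so that $Ch_*\le1/2$ in (ii). A step of type (ii) then forces $v$ to be decreasing on the piece. Corollary~\ref{cor:sub} gives $h_j\le Cv_j^{1/d}$, so that
\[
v_{j+1}\le\min\big(v_j/2,\ Cv_j^{1+1/d}\big).
\]
As $\beta\epsilon\le v_{j+1}\le C$, there are $O(\log\log(1/\epsilon))$ steps of type (ii).

A step of type (i) has length at least $\beta\epsilon^{1/(s+1)}$. If its length is at most $\eta$, it ends in the set where $v\le C\eta^{s+1}$. Within the piece this set is an interval, and by Corollary~\ref{cor:sub} its length is at most $C\eta^{1/\nu}$. So the number of steps of type (i) with length in $(\eta',\eta]$ is at most
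\begin{equation}
1+C\eta^{1/\nu}/\eta' . \label{eq:band}
\end{equation}
For $\nu\ge1$ we take $\eta'=\eta/2$ and sum over dyadic $\eta$ between $\beta\epsilon^{1/(s+1)}$ and $h_*$. The sum is $O(\epsilon^{-(1/(s+1)-1/d)})$ if $\nu>1$, and $O(\log(1/\epsilon))$ if $\nu=1$. For $\nu<1$ we take $\eta'=\eta^{1/\nu}$. Then (\ref{eq:band}) is bounded, and $O(\log\log(1/\epsilon))$ such ranges cover all the lengths that occur.
\end{proof}

It remains to construct the rule. Measure time from the present self-event. The readouts determine the Taylor polynomial $P(\tau)=\sum_{p<s}J^{(p)}(0)\tau^p/p!$. For $x\in X_W$ and $0\le\tau\le1$ we have $|J-P|\le C\tau^s$ and $|e^\Gamma-1|\le C\tau$. By (\ref{eq:int}) there is thus a constant $B>0$ such that, for $0\le h\le1$,
\begin{equation}
\Big|u(h)e^{\Gamma(h)}-u(0)+\int_0^hP\,d\tau\Big|\le E(h)
:=B\Big(h^{s+1}+\sum_{p<s}|J^{(p)}(0)|\,h^{p+2}\Big). \label{eq:E}
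\end{equation}
Our step is the first positive root of
\begin{equation}
u(0)-\int_0^hP\,d\tau-E(h), \label{eq:rule}
\end{equation}
or $1$ if there is no root in $(0,1)$. By (\ref{eq:E}), $u$ is positive until then, so the rule is safe.

At a root, (\ref{eq:E}) also gives $u(h)\le CE(h)$. All norms on the polynomials of degree less than $s$ are equivalent. Rescaling $[0,h]$ to $[0,1]$, we find
\[
\sum_{p<s}|J^{(p)}(0)|\,h^{p+1}\le C\int_0^h|P|\,d\tau\le C\int_0^h|J|\,d\tau+Ch^{s+1}.
\]
This proves (\ref{eq:accurate}), and Lemma~\ref{lem:count} completes the proof of Theorem~\ref{th:cost}. \qed

\subsection{Without a bound on the weights, too few derivatives allow no step}

The constant $B$ in (\ref{eq:E}) depends on $W$, whereas the Newton step needs no such bound. In the current-based model we can say exactly when a rule with this property exists.

\begin{theorem}\label{th:free}
In the current-based model, a rule that reads only $m,m',\dots,m^{(q)}$ and is safe for all weights exists if and only if there is a monic admissible polynomial $Q$ of degree $q$. In particular, one exists for every $q\ge r$. One may take the first positive root of
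\begin{equation}
\sum_{p=0}^q m^{(p)}\frac{h^p}{p!}+Bh^{q+1}\sum_{p=0}^q|m^{(p)}|=1, \label{eq:free}
\end{equation}
capped at $h_*$, where $B$ and $h_*$ depend only on $k$ and $Q$. On every $K_W$, this rule attains the upper bound (\ref{eq:cost}) with $s=q$.
\end{theorem}

\begin{proof}
Suppose that there is no such $Q$. By Farkas' lemma there is a $z\ge0$ with $cA^pz=0$ for $p<q$ and $cA^qz>0$. Adding $\Lambda z$ to $x$, with $\Lambda>0$, leaves $m,\dots,m^{(q)}$ unchanged. It adds
\[
\Lambda\int_0^te^{-k(t-\tau)}ce^{A\tau}z\,d\tau
\]
to $m(t)$, and the integral is positive for all small $t>0$. Hence $T(m,x+\Lambda z)\to0$ as $\Lambda\to\infty$. No positive step is safe, at any state.

Now suppose that $Q$ exists, and put $L=(D+k)Q(D)$. Then $Lm=cQ(A)x\le0$. Let $\hat m$ solve $L\hat m=0$ with the same derivatives of order $0,\dots,q$ as $m$ at time $0$. The Green function of $L$ is $t^q/q!+O(t^{q+1})$, so it is non-negative on some interval $[0,h_*]$. By variation of constants, $m\le\hat m$ on this interval.

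The function $\hat m$ depends linearly on its initial data. Taylor's theorem therefore bounds $\hat m(h)$ by the left side of (\ref{eq:free}), for a suitable $B$. This proves safety. On trajectories from $K_W$, the left side of (\ref{eq:free}) differs from $m(h)$ by $O(h^{q+1})$, so Lemma~\ref{lem:count} applies.
\end{proof}

\subsection{Each alternation of decay times costs two derivatives}

We now compute the index for the synapses used in practice. Let the inhibitory types be double exponential, and the excitatory types single or double exponential. Let $b\ge0$ be the largest integer for which there are excitatory types $e_1,\dots,e_b$ and inhibitory types $i_1,\dots,i_b$ whose decay times satisfy
\begin{equation}
\tau_{e_1}>\tau_{i_1}>\tau_{e_2}>\dots>\tau_{e_b}>\tau_{i_b}. \label{eq:chain}
\end{equation}

\begin{theorem}\label{th:index}
For these synapses no monic polynomial of degree at most $2b$ is admissible, and hence $r\ge2b+1$. Equality holds if the excitatory types are single exponential and one of the following is true:
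\begin{enumerate}
\item[(a)] $b=0$;
\item[(b)] no excitatory decay time equals an inhibitory one, and no inhibitory rise time exceeds any inhibitory decay time.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $S(\kappa)=Q(-\kappa)$. On the block (\ref{eq:double}), the first row of $Q(A)$ is
\[
\Big(S(\kappa),\ a\,\frac{S(\kappa)-S(\ell)}{\ell-\kappa}\Big).
\]
So $Q$ is admissible exactly when
\begin{equation}
\begin{aligned}
S(\kappa)&\le0,\quad S(\kappa)\le S(\ell)&&\text{for each excitatory type},\\
S(\kappa)&\ge0,\quad S(\kappa)\ge S(\ell)&&\text{for each inhibitory type},
\end{aligned}\label{eq:signs}
\end{equation}
where the condition involving $\ell$ is absent for a single exponential.

Since degrees can be raised, it suffices for the first claim to exclude degree exactly $2b$. We may assume $b\ge1$. Let $\kappa_1<\dots<\kappa_{2b}$ be the decay rates in (\ref{eq:chain}), and let $\kappa_{2b+1}$ be the rise rate of type $i_b$. The polynomial $S$ is monic of degree $2b$, so its divided difference at these nodes is
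\[
1=\sum_{l=1}^{2b+1}\frac{S(\kappa_l)}{\omega_l},\qquad \omega_l=\prod_{l'\ne l}(\kappa_l-\kappa_{l'}).
\]
The sign of $\omega_l$ is $(-1)^{l+1}$. By (\ref{eq:signs}), every term with $l\le2b$ is non-positive. Moreover $\omega_{2b+1}\ge|\omega_{2b}|$, $S(\kappa_{2b+1})\le S(\kappa_{2b})$ and $S(\kappa_{2b})\ge0$. The last two terms therefore have a non-positive sum. This gives $1\le0$, a contradiction.

In case (a), let $\kappa_0$ be the largest inhibitory decay rate, or $0$ if there is no inhibition. Then $S(\kappa)=\kappa_0-\kappa$ satisfies (\ref{eq:signs}) and $S(0)\ge0$.

In case (b) with $b\ge1$, list the decay rates in increasing order and split the list into maximal runs of equal sign. Exactly $b$ inhibitory runs are preceded by an excitatory one. Let them span the intervals $[\kappa_l^-,\kappa_l^+]$, $l=1,\dots,b$. Let $\kappa_0$ be the largest rate in the initial inhibitory run, or $0$ if there is no such run. Take
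\[
Q(\xi)=(\xi+\kappa_0)\prod_{l=1}^b(\xi+\kappa_l^-)(\xi+\kappa_l^+).
\]
Then $S\ge0$ on $[0,\kappa_0]$ and on each $[\kappa_l^-,\kappa_l^+]$, and $S\le0$ on the rest of $[0,\infty)$. Every inhibitory rise rate is at least $\kappa_b^+$, so $S\le0$ at these rates too. Thus (\ref{eq:signs}) holds and $Q(0)\ge0$.
\end{proof}

\begin{corollary}\label{cor:few}
For these synapses, with any voltage dependence allowed in (\ref{eq:model}), let $p\le2b$. If $W$ is sufficiently large, every safe rule with $p$ readouts has worst-case cost at least
\[
\beta\,\epsilon^{-\left(\frac1{p+1}-\frac1{2b+2}\right)} .
\]
If the model is current-based and $b\ge1$, then every rule with two readouts that is safe for all weights has worst-case cost at least $\beta\epsilon^{-(1/2-1/d)}\ge\beta\epsilon^{-1/4}$.
\end{corollary}

\begin{proof}
We have $p+1\le r$, so $c,\dots,cA^p$ are independent by Lemma~\ref{lem:min}. Hence $s\le p$. Also $d\ge2b+2$, and the first claim follows from Theorem~\ref{th:cost}. If two readouts had order $s\ge2$, they would span the same space as $c$ and $cA$. The rule would then read only $m,m',m''$, which Theorems~\ref{th:free} and \ref{th:index} exclude. So $s\le1$.
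\end{proof}

When excitation has a rise time, the index is no longer fixed by the order of the decay times. Take a single exponential AMPA synapse with decay time $3$ ms, a GABA synapse with rise time $1$ ms and decay time $10$ ms, and an NMDA synapse with decay time $100$ ms. Here $n=5$ and $b=1$.

If the NMDA rise time is $5$ ms, then $Q(\xi)=\xi(\xi+1/10)(\xi+1/3)$ satisfies (\ref{eq:signs}). So $r=3$ and $d=4$.

If the NMDA rise time is $2$ ms, consider the current
\[
cx(t)=k\sum_\tau a_\tau e^{-t/\tau},\qquad a_\tau=\prod_{\tau'\ne\tau}\frac{\tau}{\tau-\tau'},
\]
where $\tau$ and $\tau'$ run over $100,10,3,2,1$. In this order the coefficients are approximately $1.181$, $-0.220$, $0.060$, $-0.020$ and $0.0006$. They satisfy
\[
a_3>0,\qquad a_{100}>-a_2>0,\qquad -a_{10}>a_1>0,
\]
so the current comes from a strictly positive state. The $a_\tau$ are the Lagrange weights for extrapolating from the five rates to rate $0$. Hence $J$ vanishes to order five at $t=0$. Lemma~\ref{lem:mask}(a) excludes $r\le4$, so $r=5$ and $d=6$.

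\subsection{Summary}

Consider the current-based model of \cite{EO}, with at least one inhibitory type. If all excitatory currents decay faster than all inhibitory ones, then $r=1$ and $d=2$. The Newton step is safe by \cite{EO} and satisfies $u(t_{j+1})\le Ch_j^2$. It therefore costs $O(\log(1/\epsilon))$ self-events, and no safe rule based on $m$ and $m'$ has a better order.

If some excitatory current is slower than some inhibitory one, by however little, then $r\ge3$. The second derivative does not restore safety for all weights. Under condition (b) of Theorem~\ref{th:index}, $2b+1$ derivatives are necessary and sufficient for it, and they give cost $O(\log(1/\epsilon))$. One more derivative gives $O(\log\log(1/\epsilon))$. With $2b$ readouts or fewer, however they are chosen, the worst-case cost is at least a power of $1/\epsilon$.

\section{Discussion}

The constraint left in \cite{EO} turns out to mark a limit on what one derivative can reveal. Beyond it, safety can be recovered either by bounding the hidden currents or by reading more derivatives, and Theorem~\ref{th:cost} gives the price of each choice. A quadratic estimate of the kind suggested in \cite{EO}, with a leading coefficient that is linear in the synaptic variables, uses two readouts. If it is safe for all weights in the presence of NMDA and GABA currents, it needs at least of order $\epsilon^{-1/4}$ self-events in the worst case. In our last example it needs at least of order $\epsilon^{-1/3}$.

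The index depends on the voltage dependence of the synapses only through the vector $c$ at threshold. For single and double exponentials, only the signs in $c$ matter. Reversal potentials and the magnesium block therefore leave the classification (\ref{eq:cost}) unchanged. Theorem~\ref{th:free}, in contrast, is proved only for current-based synapses.

Our results count self-events in exact arithmetic. They do not count the work of evaluating the state, which for conductance-based models generally requires numerical integration. The lower bounds concern rules without memory whose readouts leave part of the future current undetermined, so they do not apply to methods that use the complete exact solution. As in \cite{EO}, safety is required for all synaptic states of the correct sign, whether or not a given network visits them. Finally, the trajectories behind the power laws are finely tuned. How often a network driven by random input comes close to them is a separate question, which we have not addressed.

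\begin{thebibliography}{99}
\bibitem{HC} M.~L. Hines and N.~T. Carnevale, Discrete event simulation in the NEURON environment, Neurocomputing \textbf{58--60}, 1117 (2004).
\bibitem{Book} N.~T. Carnevale and M.~L. Hines, \emph{The NEURON Book} (Cambridge University Press, 2006).
\bibitem{EO} R.~A.~J. van Elburg and A. van Ooyen, Generalization of the event-based Carnevale-Hines integration scheme for integrate-and-fire models, arXiv:0805.1561; Neural Comput. \textbf{21}, 1913 (2009).
\bibitem{Makino} T. Makino, A discrete-event neural network simulator for general neuron models, Neural Comput. Appl. \textbf{11}, 210 (2003).
\bibitem{DHaene} M. D'Haene, B. Schrauwen, J. Van Campenhout and D. Stroobandt, Accelerating event-driven simulation of spiking neurons with multiple synaptic time constants, Neural Comput. \textbf{21}, 1068 (2009).
\bibitem{DS} M. D'Haene and B. Schrauwen, Fast and exact simulation methods applied on a broad range of neuron models, Neural Comput. \textbf{22}, 1468 (2010).
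\bibitem{Brette} R. Brette, Exact simulation of integrate-and-fire models with exponential currents, Neural Comput. \textbf{19}, 2604 (2007).
\bibitem{Cessac} B. Cessac, O. Rochel and T. Vi\'eville, Introducing numerical bounds to improve event-based neural network simulation, arXiv:0810.3992.
\bibitem{Krishnan} J. Krishnan, P.~G.~L. Porta Mana, M. Helias, M. Diesmann and E. Di Napoli, Perfect spike detection via time reversal, arXiv:1706.05702.
\bibitem{Morrill} T. Morrill, C. Pehle and A. Zador, Bullet trains: parallelizing training of temporally precise spiking neural networks, arXiv:2603.13283.
\bibitem{Traub} J.~F. Traub, \emph{Iterative Methods for the Solution of Equations} (Prentice-Hall, 1964).
\bibitem{DK} K. Du and R.~B. Kearfott, The cluster problem in multivariate global optimization, J. Global Optim. \textbf{5}, 253 (1994).
\bibitem{NS} Q. Nguyen and K. Sreenath, Exponential control barrier functions for enforcing high relative-degree safety-critical constraints, in \emph{Proceedings of the American Control Conference} (2016).
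\bibitem{Coppel} W.~A. Coppel, \emph{Disconjugacy}, Lecture Notes in Mathematics 220 (Springer, 1971).
\end{thebibliography}

\end{document}
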